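# Near-Optimal Distributed Learning on Arbitrary Score Graphs: A Degree-Free Criterion and Fault Diagnosis with Mutual Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks whose agents have independent hidden states and evaluate their neighbors, in the framework of Sasso, Coluccia and Notarstefano. We ask whether agents that use only nearby scores can do as well as a center that sees them all. We prove that they come arbitrarily close, on every score graph, if the model satisfies one explicit inequality. The inequality concerns a single pair of neighbors and does not involve degrees. Under it, each agent computes its centralized posterior with expected error $\varepsilon$ in time $\mathrm{poly}(1/\varepsilon)$, from scores within $O(\log(1/\varepsilon))$ hops. The exact likelihood is also close in total variation to a separable one. This gives a distributed approximation of Maximum Likelihood (ML) estimation for homogeneous families that satisfy the inequality uniformly. The inequality holds for the Preparata diagnosis model, in which faulty testers answer by fair coin flips, whenever tests are mutual, whatever the fault probabilities of the agents. Near-optimal diagnosis is therefore local and tractable on every such network, even if most agents are faulty. We show that locality can fail when tests are one-way and fault probabilities are unequal.

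## I. Introduction

Devices that test one another, and users who rate one another, produce data on the edges of a network, while the unknowns sit on its nodes. Sasso, Coluccia and Notarstefano [1] describe this situation by a score graph with independent hidden states. Their agents classify themselves from one-hop scores. They estimate unknown parameters from relaxed likelihoods, because the exact likelihood is a sum over all state configurations. The benchmark in [1] is the same one-hop classifier supplied with the true parameters.

This leaves open how much is lost against a centralized learner that uses the exact posterior and the exact likelihood, and whether the loss can be avoided at reasonable cost. We answer both questions for an explicit class of models, with no assumption on the graph. The class contains the anomaly-detection model of [1] on all undirected score graphs, at every fault probability.

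*Literature review:* System-level diagnosis goes back to Preparata, Metze and Chien [2]. Unit-dependent fault probabilities appear in [3] and random test outcomes in [4]. Later work studied the logarithmic degrees needed to identify all faults in regular systems [5] and rules that are optimal among those using restricted local information [6]. Optimal rules against unpredictable testers are known for special classes of test graphs [7]. We know of no earlier result that approaches the centralized Bayes risk in polynomial time on arbitrary networks with mutual tests.

For other pairwise models, optimality results usually restrict the graph. Belief propagation, started from side information or a rough estimate, is optimal on sparse random graphs with two symmetric states [8], [9]. With a little side information, local algorithms are optimal on amenable graphs but can be suboptimal on random regular graphs [10]. Error bounds for further graph families with noisy node observations are given in [11]. Worst-case correlation decay [12], [13] applies to general graphs, but it cannot handle our main example, whose posterior includes computationally hard cases.

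Several of our tools are borrowed. Exchanging two samples on a disagreement cluster is the argument of van den Berg [14], and a related exchange underlies the canonical paths of [15]. Bounding error clusters by Bhattacharyya coefficients is standard in coding theory, see [16]. Low-noise correlation decay for sparse graph codes is proved in [17]. Counting connected sets by comparison with site percolation is classical. Sampling by annealing under weak Poincaré inequalities follows [18], and approximating a likelihood by truncated conditioning goes back to [19].

*Statement of contributions:* First, we give a one-link condition (Assumption II.1) under which disagreement clusters between the true states and a posterior sample have exponential tails, uniformly over all graphs. It needs no direct observations of the states and no degree bound. Second, under this condition we construct a local classifier that is $\varepsilon$-close to the centralized one, at a cost independent of the network. We also construct a polynomial-time posterior sampler and a separable likelihood. These guarantees are averages over data drawn from the model. Third, we verify the condition for mutual Preparata tests with arbitrary fault probabilities, and determine the optimal error exponent for a common fault probability and large minimum degree. Finally, we show that mutuality cannot be dropped when fault probabilities may differ.

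*Organization:* Section II gives the model and the condition. Section III contains the general results, and Section IV applies them to anomaly detection. The main proofs are in the Appendix.

## II. Bayesian Framework

### A. Interaction network model

The score graph is a digraph on the agents $\{1,\dots,N\}$, with $n$ edges and no self-loops. An edge $(u,v)$ carries the score $Y_{uv}$ that $u$ gives to $v$, which takes one of $R$ values. Agent $i$ has a hidden state $X_i$, which takes one of $C\ge2$ values.

Two agents are *linked* if at least one of them evaluates the other. Let $G$ be the undirected graph of links. Distances, degrees and connectivity refer to $G$. We write $Y_e$ for the one or two scores on a link $e$, and $Y_H$ for the scores on a subgraph $H$. For a set $D$ of agents, $\partial D$ is the set of agents outside $D$ that are linked to $D$, and $\bar D=D\cup\partial D$.

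Agents can exchange messages along links. They can also compute network-wide averages, for instance by the push-sum iteration used in [1]. As in [1], the states affect the scores but not the execution of the protocol.

### B. Probabilistic model

The states are independent, with $X_i\sim\pi_i$. Given the states, different links are independent, and the link between $u$ and $v$ has law $P_{uv}(\cdot\,|X_u,X_v)$. The joint law and the likelihood are

$$
w(x,y)=\prod_i\pi_i(x_i)\prod_e P_e(y_e|x_e),\qquad L(y)=\sum_x w(x,y).
$$

The model of [1] is the *homogeneous* case. There all agents have the same prior, and all scores are conditionally independent with a common law $p_{h|\ell,m}$.

For an ordered pair $(u,v)$ of linked agents, define

$$
\beta_{uv}(a,b;a',b')=\sum_y\sqrt{P_{uv}(y|a,b)\,P_{uv}(y|a',b')}\ \in[0,1].
$$

**Assumption II.1.** There is $\kappa\in(0,1)$ such that, for every ordered pair $(u,v)$ of linked agents and all states $a\ne a'$,

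$$
\sum_{b,b'}\sqrt{\pi_v(b)\,\pi_v(b')}\;\beta_{uv}(a,b;a',b')\le\kappa. \tag{1}
$$

The assumption is preserved when links or agents are deleted.

We write $\|\cdot\|$ for total variation distance. The centralized soft classifier and its error probability are

$$
u_i=\mathbb P(X_i\in\cdot\,|Y),\qquad \mathcal R_i=1-\mathbb E\max_a u_i(a).
$$

The Maximum A Posteriori (MAP) decision based on an approximation $\hat u_i$ errs with probability at most $\mathcal R_i+2\,\mathbb E\|\hat u_i-u_i\|$.

Constants and exponents in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend only on $C$, $R$ and $\kappa$. Running time counts arithmetic operations and random draws. Throughout, $0<\varepsilon\le1/8$.

### C. Examples

*1) Anomaly detection.* In the *Preparata model*, agent $i$ is faulty ($X_i=1$) with probability $\gamma_i$ and healthy ($X_i=0$) otherwise. A healthy tester reports $Y_{uv}=X_v$. A faulty tester reports independent fair coins. This is the anomaly-detection model of [1], except that the $\gamma_i$ may differ. Tests are *mutual* if every link carries tests in both directions.

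The model is hard in the worst case. Take mutual tests on a cubic graph, a common $\gamma\in(0,2/3)$, and all scores equal to $1$. Then

$$
L=(\gamma/8)^N\sum_{I\text{ independent}}\lambda^{|I|},\qquad \lambda=8(1-\gamma)/\gamma>4.
$$

Unless NP = RP, this sum has no fully polynomial randomized approximation scheme [20].

*2) Repeated evaluations.* Consider a homogeneous model whose $C^2$ score laws are pairwise distinct. Let $\beta_*<1$ be the largest Bhattacharyya coefficient between two of them. If each evaluation is repeated $j$ times independently, the left side of (1) is at most $C\beta_*^j$. So a number of repetitions that depends only on the model enforces Assumption II.1 on every score graph.

## III. Distributed Learning on Arbitrary Score Graphs

Assumption II.1 is in force throughout this section.

### A. Disagreement clusters

Given $Y$, draw $X'$ from the posterior, independently of $X$. The connected components of $\{v:X_v\ne X'_v\}$ are the *disagreement clusters*. Let $D_i$ be the cluster containing $i$, with $D_i=\emptyset$ if $X_i=X'_i$.

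**Theorem III.1.** For every score graph, every agent $i$ and every integer $k\ge0$,

$$
\mathbb P(|\bar D_i|>k)\le\frac{C-1}{2}\,\kappa^k .
$$

The proof is given in Appendix B.

An agent of large degree offers a cluster many ways to grow. But each neighbor also supplies evidence against the disagreement, whether or not it joins the cluster. Inequality (1) says that the second effect wins on every link.

### B. Bayesian classifiers (given the model)

Let $u_i^{(r)}$ be the posterior of $X_i$ given the scores on all links incident to agents within distance $r-1$ of $i$. The classifier of [1] is $u_i^{(1)}$.

**Theorem III.2.** For every score graph, every agent $i$ and every $r\ge1$,

$$
\mathbb E\|u_i^{(r)}-u_i\|\le\frac{C-1}{2}\,\kappa^r .
$$

Hence the $r$-hop MAP classifier errs with probability at most $\mathcal R_i+(C-1)\kappa^r$.

The proof is given in Appendix C.

Neither the rate nor the requirement $\kappa<1$ can be improved in general. Take the states $\{+1,-1,*\}$ with prior $(\kappa/2,\kappa/2,1-\kappa)$, where $\kappa\in(0,1]$. Let a score reveal both states if one of them is $*$, and their product otherwise. Use a path with at least $r+2$ agents, and let the last agent be in state $*$ surely. Then (1) holds and the full data determine every state. Yet the $r$-hop error of the first agent is $\kappa^{r+1}/2$.

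Theorem III.2 does not yet give an efficient algorithm. A neighborhood may be very large, and its posterior is again an exponential sum. The next two results remove these obstacles.

**Theorem III.3.** There is a randomized algorithm that runs in time $\mathrm{poly}(N/\varepsilon)$ and whose output law $\hat\mu_Y$ satisfies

$$
\mathbb E\|\hat\mu_Y-\mathbb P(X\in\cdot\,|Y)\|\le\varepsilon .
$$

In time $\mathrm{poly}(N/\varepsilon)$ one can also estimate the whole vector $X$ with success probability within $\varepsilon$ of the best possible.

The proof is given in Appendix D.

**Theorem III.4.** Let $A$ be a set of one or two agents. There is a subgraph $H$ with $\mathrm{poly}(1/\varepsilon)$ links, all within distance $O(\log(1/\varepsilon))$ of $A$, which does not depend on the scores and has the following property. From $Y_H$ one can compute, in randomized time $\mathrm{poly}(1/\varepsilon)$, a probability vector $\hat u_A$ with

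$$
\mathbb E\|\hat u_A-\mathbb P(X_A\in\cdot\,|Y)\|\le\varepsilon .
$$

The proof is given in Appendix E. None of these bounds depends on $N$ or on the degrees.

### C. Distributed joint parameter-hyperparameter estimation

Order the links $e_1,\dots,e_m$ by the identifiers of their endpoints, and let $G_t$ be the graph formed by the first $t$ links. Apply Theorem III.4 in $G_{t-1}$ to the two endpoints of $e_t$, with accuracy $\varepsilon/(2m)$, and call the result $\hat u_t$. Define

$$
\hat L(y)=\prod_{t=1}^m\hat p_t(y_{e_t}),\qquad 
\hat p_t(\cdot)=\sum_{x_{e_t}}\hat u_t(x_{e_t})\,P_{e_t}(\cdot\,|x_{e_t}). \tag{2}
$$

One endpoint of $e_t$ computes the $t$-th factor from scores within $O(\log(N/\varepsilon))$ hops. Thus $\log\hat L$ is a sum of local costs, like the relaxed likelihoods of [1].

**Proposition III.5.** For every outcome of the internal randomness, $\hat L$ is a probability mass function, and $\mathbb E\sum_y|\hat L(y)-L(y)|\le\varepsilon$.

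Now let $\vartheta=(\pi,p_{h|\ell,m})$ denote the parameter-hyperparameter of a homogeneous model.

**Theorem III.6.** Let $\mathcal S$ be a set of homogeneous models that satisfy Assumption II.1 with the same $\kappa$, and let the true model belong to $\mathcal S$. There is a grid $\mathcal S_0\subseteq\mathcal S$ of size $\mathrm{poly}(N/\varepsilon)$, fixed before the scores are seen, with the following property. Compute (2) and the classifiers of Theorem III.4 with a suitable accuracy $1/\mathrm{poly}(N/\varepsilon)$, and let $\hat\vartheta$ maximize $\hat L(Y;\vartheta)$ over $\mathcal S_0$. Then, with probability at least $1-3\varepsilon$,

$$
L(Y;\hat\vartheta)\ge(1-4\varepsilon)\sup_{\vartheta\in\mathcal S}L(Y;\vartheta)
\quad\text{and}\quad
\max_i\|\hat u_i(\cdot\,;\hat\vartheta)-u_i(\cdot\,;\hat\vartheta)\|\le\varepsilon .
$$

Both proofs are given in Appendix F.

Given the grid, the protocol needs polynomial local computation and one network average per grid point. It reproduces centralized ML estimation followed by exact Bayesian classification, to the stated accuracy. No identifiability or concavity is assumed.

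## IV. Application to Anomaly Detection

### A. Mutual tests

We evaluate (1) in a slightly more general model, in which a faulty tester reports $1$ with probability $\theta$. By symmetry we may take $(a,a')=(0,1)$.

| $(b,b')$ | Outcomes $(Y_{uv},Y_{vu})$ possible under both configurations | $\beta_{uv}$ |
|---|---|---|
| $(0,0)$ | none | $0$ |
| $(1,1)$ | $(1,0)$ and $(1,1)$ | $\sqrt\theta$ |
| $(0,1)$ | $(0,0)$ | $1-\theta$ |
| $(1,0)$ | $(1,1)$ | $\theta$ |

The left side of (1) is therefore

$$
\gamma_v\sqrt\theta+\sqrt{\gamma_v(1-\gamma_v)}\ \le\ \frac{\sqrt\theta+\sqrt{1+\theta}}{2}, \tag{3}
$$

where the bound follows by writing $\gamma_v=\sin^2\varphi$. So Assumption II.1 holds for all fault probabilities if $\theta<9/16$. It holds for all $\theta$ if the $\gamma_v$ stay below a constant smaller than $1/2$. Theorem III.6 then covers the joint estimation of $(\theta,\gamma)$ on compact subsets of these regions.

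For the Preparata model $\theta=1/2$, and the right side of (3) equals $\cos(\pi/12)<0.966$. This proves the first part of the next theorem.

**Theorem IV.1.** Consider the Preparata model with mutual tests on an arbitrary graph.

1. For any known $\gamma_1,\dots,\gamma_N\in[0,1]$, the $r$-hop MAP classifier of agent $i$ errs with probability at most $\mathcal R_i+0.966^{\,r}$. Theorems III.3 and III.4 and Proposition III.5 hold with absolute constants.
2. Suppose that no agent is isolated and that all agents have the same unknown fault probability $\gamma\in[0,1]$. There is a polynomial-time protocol, using $O(\log N)$ hops and one network average, in which every agent errs with probability at most $\mathcal R_i+O(N^{-a})$. Here $a>0$ and the implied constant are absolute.

The proof of the second part is given in Appendix G. The benchmark $\mathcal R_i$ is the error of a center that knows $\gamma$ and sees every test. For large degrees we can identify its exponent.

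**Proposition IV.2.** Consider the Preparata model with mutual tests and a common $\gamma\in(0,1)$, and fix $\eta\in(0,1)$. If the minimum degree exceeds a constant depending on $\gamma$ and $\eta$, then an agent of degree $d_i$ has

$$
\gamma(1-\gamma)(\gamma/2)^{d_i}\le\mathcal R_i\le(\gamma/2)^{(1-\eta)d_i}.
$$

Put $d^*=\log N/\log(2/\gamma)$, and take any sequence of $d$-regular graphs with $N\to\infty$. If $d\ge(1+\eta)d^*$, the classifiers of Theorem III.4 with $\varepsilon=N^{-2}$ are all correct with probability tending to one. If $d\le(1-\eta)d^*$, every centralized rule makes an error with probability tending to one.

The proof is given in Appendix H.

### B. One-way tests

Suppose that each test is run $j$ times with fresh coins, and put $z=2^{-j/2}$. On a one-way link the left side of (1) is

$$
z\Big(1+2\sqrt{\gamma_v(1-\gamma_v)}\Big)\ \text{ if $u$ tests $v$},\qquad 
\gamma_v+2z\sqrt{\gamma_v(1-\gamma_v)}\ \text{ if $v$ tests $u$}.
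$$

Hence Section III applies to every digraph if $j=1$ and all $\gamma_v\le0.044$. It also applies if $j=2$ and the $\gamma_v$ stay below a constant smaller than $1/2$. Some restriction is necessary.

**Theorem IV.3.** For every $\alpha\in(0,1/4)$ there are $p>0$ and $\Delta$ such that the following holds for every $r$. There is a Preparata model with single one-way tests, degrees at most $\Delta$ and fault probabilities in $\{1/2,1-p\}$, in which the agents with fault probability $1/2$ have average centralized error at most $2\alpha$. At each of these agents, every $r$-hop classifier errs with probability at least $1/2-\alpha$.

The proof is given in Appendix I.

## V. Conclusion

A condition on a single link is enough for distributed learning to approach centralized Bayesian classification and ML estimation on every score graph. For the Preparata model with mutual tests the condition always holds. With one-way tests and unequal fault probabilities, a center can be almost always right about agents for which local rules do almost no better than guessing.

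The condition is only sufficient, and our polynomial bounds have large exponents when $\kappa$ is close to one. We have not settled the case of single one-way tests with a common fault probability beyond the range of Section IV-B. We make no claim for the social-ranking model of [1].

## Appendix

### A. Preliminaries

**Lemma A.1.** Fix $y$ and two configurations $x,x'$. Exchanging their values on any union of disagreement clusters preserves the clusters and the product $w(x,y)w(x',y)$.

*Proof.* The set on which the configurations differ is unchanged. A link meets at most one cluster. So for each link $e$ the unordered pair $\{x_e,x'_e\}$ is unchanged, and the same is true for each agent. ∎

We also use the following *exploration*. Suppose that each agent carries a label, that some labels are called active, and that agent $i$ is active. Read the label of $i$. While some unread agent $v$ is linked to a read active agent $u$, take the lexicographically first such pair $(u,v)$ and read the label of $v$.

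The exploration reads exactly $\bar D$, where $D$ is the active component of $i$. Each choice, including the decision to stop, depends only on the labels already read. The complete transcripts are therefore the leaves of a rooted tree, which gives two facts.

- **(E1)** Give the branches nonnegative weights whose sum at each node is at most one. Then the products of the weights along the complete transcripts sum to at most one.
- **(E2)** With $\ell$ possible labels, at most $\ell^k$ complete transcripts have length at most $k$.

### B. Proof of Theorem III.1

Let $\tilde X$ equal $X'$ on $D_i$ and $X$ elsewhere. Fix configurations $x,\tilde x$ that differ exactly on a connected set $D\ni i$. Fix $y$ with $w(x,y)>0$, and let $\mu_y$ be the posterior. Then

$$
\mathbb P(X=x,\tilde X=\tilde x,Y=y)=w(x,y)\,\mu_y(X'_{\bar D}=\tilde x_{\bar D}).
$$

The events $\{X'_{\bar D}=\tilde x_{\bar D}\}$ and $\{X'_{\bar D}=x_{\bar D}\}$ are disjoint. Every factor of $w$ that involves an agent of $D$ depends only on states in $\bar D$. So the ratio of the probabilities of these events is $w(\tilde x,y)/w(x,y)$. Hence

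$$
\mathbb P(X=x,\tilde X=\tilde x,Y=y)\le\frac{w(x,y)\,w(\tilde x,y)}{w(x,y)+w(\tilde x,y)}\le\frac12\sqrt{w(x,y)\,w(\tilde x,y)}. \tag{4}
$$

Summing over $y$ gives

$$
\mathbb P(X=x,\tilde X=\tilde x)\le\frac12\prod_v\sqrt{\pi_v(x_v)\pi_v(\tilde x_v)}\ \prod_e\beta_e(x_e;\tilde x_e).
$$

Explore from $i$ with the labels $(x_v,\tilde x_v)$, calling a label active if its two entries differ. Keep the factors $\beta_e$ of the links $(u,v)$ chosen by the exploration, and bound all others by one. Summing over the common states outside $\bar D$ gives one. There are $|\bar D|-1$ steps after the first, so

$$
\mathbb E\big[\kappa^{1-|\bar D_i|};D_i\ne\emptyset\big]\le\frac12\sum_{a\ne a'}\sqrt{\pi_i(a)\pi_i(a')}\ \sum_{\text{transcripts}}\ \prod_{\text{steps }(u,v)}\frac{\sqrt{\pi_v(x_v)\pi_v(\tilde x_v)}\;\beta_{uv}(x_u,x_v;\tilde x_u,\tilde x_v)}{\kappa}.
$$

The inner sum runs over the complete transcripts that start with $(a,a')$. At each step $x_u\ne\tilde x_u$, so by (1) the weights of the possible labels of $v$ sum to at most one. By (E1) the inner sum is at most one. Finally,

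$$
\sum_{a\ne a'}\sqrt{\pi_i(a)\pi_i(a')}=\Big(\sum_a\sqrt{\pi_i(a)}\Big)^2-1\le C-1 .
$$

Markov's inequality completes the proof. ∎

### C. Proof of Theorem III.2

Let $H$ be a subgraph that contains a set $A$ of agents. Call an agent *complete* if all its links lie in $H$. Call $H$ a *$k$-window for $A$* if every set $D$ that is connected in $H$, meets $A$, and has $|\bar D|\le k$ in $H$ consists of complete agents.

**Lemma C.1.** If $H$ is a $k$-window for $A$, then

$$
\mathbb E\|\mathbb P(X_A\in\cdot\,|Y_H)-\mathbb P(X_A\in\cdot\,|Y)\|\le|A|\,\frac{C-1}2\,\kappa^k .
$$

*Proof.* Let $B$ be the set of incomplete agents of $H$. Given $(Y_H,X_B)$, the states in $H$ are independent of the scores outside $H$. Thus $\mathbb P(X_A\in\cdot\,|Y)$ is the conditional expectation of $\mathbb P(X_A\in\cdot\,|Y_H,X_B)$ given $Y$. By convexity, the left side is at most

$$
\mathbb E\|\mathbb P(X_A\in\cdot\,|Y_H)-\mathbb P(X_A\in\cdot\,|Y_H,X_B)\|. \tag{5}
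$$

Work in the model on $H$, and draw $X'$ from the posterior given $Y_H$. Then (5) is the distance between the laws of $(X'_A,X_B,Y_H)$ and $(X_A,X_B,Y_H)$.

Let $\tilde X$ equal $X'$ on the clusters that meet $A$, and $X$ elsewhere. By Lemma A.1 this exchange is a measure-preserving involution, so $(\tilde X,Y_H)$ has the law of $(X,Y_H)$. Also $\tilde X_A=X'_A$, and $\tilde X_B=X_B$ unless one of these clusters meets $B$. In that case $|\bar D_i|>k$ in $H$ for some $i\in A$. Theorem III.1, applied to $H$, bounds the probability of this event. ∎

A connected set $D\ni i$ with $|\bar D|\le r$ lies within distance $r-1$ of $i$. So the subgraph that defines $u_i^{(r)}$ is an $r$-window for $\{i\}$, and the theorem follows. ∎

### D. Proof of Theorem III.3

Let $\mu_t$ be the posterior given the scores on $G_t$. We sample $\mu_0$ exactly and add one link at a time. The integers $k$ and $J$ are chosen in Step 4. In Steps 1–3 we fix the scores and $t<m$, and write $\mu=\mu_t$.

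*Step 1: a Markov chain.* Identify the states with $\mathbb Z_C$. A *move* is a nonzero vector $s\in\mathbb Z_C^N$ whose support $D$ is connected and has $|\bar D|\le k$ in $G_t$. By (E2) there are at most $NC^k$ moves, and the exploration lists them. If $s$ is a move, so is $-s$.

Put $M=2NC^k$. From $x$, propose each $x+s$ with probability $1/M$ and accept it with probability $\min\{1,\mu(x+s)/\mu(x)\}$. Otherwise stay at $x$. The ratio does not require the normalizing constant. The resulting kernel $K$ on the support of $\mu$ is reversible and stays put with probability at least $1/2$, so $0\preceq K\preceq I$. Its Dirichlet form is

$$
\mathcal E(f)=\frac1{2M}\sum_{x,s}\min\{\mu(x),\mu(x+s)\}\,\big(f(x)-f(x+s)\big)^2 .
$$

*Step 2: a weak Poincaré inequality.* Let $X,X'$ be independent samples of $\mu$, and put

$$
\delta_t=\sum_i\mathbb P(|\bar D_i|>k\mid Y_{G_t}),
$$

with clusters taken in $G_t$. We claim that every $f$ with values in $[0,1]$ satisfies

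$$
\operatorname{Var}_\mu f\le M\,\mathcal E(f)+\delta_t. \tag{6}
$$

Let $\mathcal O$ be the orbit of $(X,X')$ under cluster exchanges. By Lemma A.1, given $\mathcal O$ the pair is determined by one independent fair bit per cluster. In particular $X$ and $X'$ have the same conditional law. Let $X^D$ be $X$ with the values of $X'$ on the cluster $D$. The Poincaré inequality on the discrete cube gives

$$
\operatorname{Var}_\mu f=\tfrac12\,\mathbb E\big(f(X)-f(X')\big)^2\le2\,\mathbb E\operatorname{Var}\big(f(X)\,|\,\mathcal O\big)\le\tfrac12\,\mathbb E\sum_D\big(f(X)-f(X^D)\big)^2 .
$$

Clusters with $|\bar D|>k$ contribute at most $\delta_t$. For a move $s$ with support $D$, consider the event that $D$ is a cluster, $X=x$ and $X^D=x+s$. Its probability is at most $\mu(x)$. By Lemma A.1 it is also at most $\mu(x+s)$. So the remaining clusters contribute at most $M\mathcal E(f)$, which proves (6).

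Let $v_j=\operatorname{Var}_\mu(K^jf)$. Since $I-K^2\succeq I-K$, inequality (6) gives $v_j-v_{j+1}\ge(v_j-\delta_t)/M$. Hence $v_T\le\delta_t+e^{-T/M}$. With $T=\lceil Mk\log(1/\kappa)\rceil$ we obtain

$$
\mu\big(|K^Tf-\mu(f)|\big)\le\eta_t:=\sqrt{\delta_t+\kappa^k}. \tag{7}
$$

By Theorem III.1 and Jensen's inequality, $\mathbb E\eta_t\le\sqrt{NC\kappa^k}$.

*Step 3: adding a link.* Let $g(x)=P_{e_{t+1}}(y_{e_{t+1}}|x_{e_{t+1}})$ and $p=\mu(g)$, so that $\mu_{t+1}=g\mu/p$. A *trial* runs $T$ steps of the chain from the current state and accepts the result $x$ with probability $g(x)$. Stop at the first acceptance. If $J$ trials fail, abort and output a fixed configuration.

Suppose that the initial state has law $\mu$. Let $\nu_j$ be the subprobability law of the state after $j$ rejections, and $|\nu_j|$ its mass. By stationarity $\nu_j\le\mu$. So (7) gives

$$
\big|\nu_j(K^Tf)-|\nu_j|\,\mu(f)\big|\le\eta_t\qquad\text{for }0\le f\le1 .
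$$

Taking $f=1-g$ and using induction, we get $|\nu_j|\ge(1-p)^j-j\eta_t$. Now take $f=g1_F$. The probability of accepting a state in a set $F$ is at least

$$
\sum_{j<J}\Big[(1-p)^j\mu(g1_F)-(j+1)\eta_t\Big]\ge\mu_{t+1}(F)-(1-p)^J-J^2\eta_t .
$$

The output law is thus within $(1-p)^J+J^2\eta_t$ of $\mu_{t+1}$.

*Step 4: total error.* The number $p$ is the predictive probability of the observed value of $Y_{e_{t+1}}$. There are at most $R^2$ values, and $p(1-p)^J\le1/J$. Hence $\mathbb E(1-p)^J\le R^2/J$. Markov kernels do not increase total variation, so the errors of the $m$ stages add up to at most

$$
m\Big(R^2/J+J^2\sqrt{NC\kappa^k}\Big)
$$

in expectation. This is at most $\varepsilon$ for $J=\lceil2mR^2/\varepsilon\rceil$ and a suitable $k=O(\log(N/\varepsilon))$. Then $M$ and $T$ are polynomial in $N/\varepsilon$. The algorithm is well defined on every input, because it only visits states of positive weight.

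For the last assertion, draw $S=\lceil2/\varepsilon\rceil$ samples with accuracy $\varepsilon/(2S)$ and return the one with the largest $w(x,Y)$. Let $p^*=\max_x\mathbb P(X=x|Y)$. With exact samples, the loss in success probability is at most $\mathbb E[p^*(1-p^*)^S]\le1/S$. The sampling error adds at most $\varepsilon/2$. ∎

### E. Proof of Theorem III.4

Choose $k=O(\log(1/\varepsilon))$ with $(C-1)\kappa^k\le\varepsilon/2$. Let $U$ be the union of $A$ and all sets $\bar D$, where $D$ is connected in $G$, meets $A$, and has $|\bar D|\le k$. By (E2), $|U|\le2k2^k$. Each $v\in U$ selects $\min\{\deg v,k\}$ of its links. Let $H$ consist of $A$ and all selected links with their endpoints. It has at most $2k^22^k$ links and lies within distance $k$ of $A$. The exploration finds it in time $2^k\mathrm{poly}(k)$.

We check that $H$ is a $k$-window. Let $D$ be connected in $H$, contain some $i\in A$, and have $|\bar D|\le k$ in $H$. List its agents, starting with $i$, so that every initial segment is connected. Each has degree less than $k$ in $H$, so it is complete if it belongs to $U$. This applies to $i$. Suppose that an initial segment $D'$ consists of complete agents. Then $\bar D'$ is the same in $G$ and in $H$ and has at most $k$ elements, so $\bar D'\subseteq U$. The next agent belongs to $\bar D'$ and is therefore complete.

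By Lemma C.1, the posterior of $X_A$ given $Y_H$ is within $\varepsilon/2$ of the centralized one in expectation. Run the sampler of Theorem III.3 on $H$ with accuracy $\varepsilon/4$, independently $\lceil4C^2/\varepsilon^2\rceil$ times. Let $\hat u_A$ be the empirical law of the sampled values on $A$. Its expected distance from its mean is at most $\varepsilon/4$. So its expected distance from the posterior given $Y_H$ is at most $\varepsilon/2$. ∎

### F. Proofs of Proposition III.5 and Theorem III.6

*Proposition III.5.* Fix the internal randomness. Each $\hat p_t$ is a probability vector that depends only on earlier links, so $\hat L$ sums to one. Let $p_t$ be the exact conditional law of $Y_{e_t}$ given the earlier links. Then

$$
L-\hat L=\sum_t\Big(\prod_{s<t}p_s\Big)(p_t-\hat p_t)\Big(\prod_{s>t}\hat p_s\Big).
$$

Take absolute values and sum over $y$, starting with the last link. This gives

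$$
\mathbb E\sum_y|L-\hat L|\le2\sum_t\mathbb E\|p_t-\hat p_t\|\le\varepsilon,
$$

because $p_t$ and $\hat p_t$ are the images of the exact and estimated posteriors under the same channel. ∎

*Theorem III.6.* Put $\delta=\varepsilon/(N+n)$ and $\tau=\varepsilon^2C^{-N}R^{-n}$. Divide $[0,1]$ into $[0,\tau]$ and $\lceil\delta^{-1}\log(1/\tau)\rceil$ intervals whose endpoints have ratio at most $e^\delta$. Do this for each of the $C+RC^2$ probabilities in $\vartheta$. Form $\mathcal S_0$ by picking one point of $\mathcal S$ from each product cell that meets $\mathcal S$. Its size is $\mathrm{poly}(N/\varepsilon)$.

The likelihood is a sum of $C^N$ products of $N+n$ probabilities. For $\vartheta,\vartheta'$ in the same cell, therefore,

$$
L(y;\vartheta)\le e^\varepsilon L(y;\vartheta')+C^N\tau .
$$

Let $\vartheta_0$ be the true model and $L^*=\sup_{\mathcal S}L(Y;\cdot)$. Except with probability $\varepsilon$ we have $L(Y;\vartheta_0)\ge\varepsilon R^{-n}$. Then $C^N\tau\le\varepsilon L^*$, and

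$$
\max_{\mathcal S_0}L(Y;\cdot)\ge(1-2\varepsilon)L^*. \tag{8}
$$

Use Proposition III.5 with accuracy $\varepsilon^2/|\mathcal S_0|$. For every $\vartheta\in\mathcal S_0$,

$$
\mathbb E_{\vartheta_0}\frac{|\hat L(Y;\vartheta)-L(Y;\vartheta)|}{L(Y;\vartheta_0)}\le\mathbb E\sum_y|\hat L(y;\vartheta)-L(y;\vartheta)|\le\frac{\varepsilon^2}{|\mathcal S_0|}.
$$

So, except with probability $\varepsilon$, $|\hat L-L|\le\varepsilon L^*$ at all grid points. Together with (8), this gives $L(Y;\hat\vartheta)\ge(1-4\varepsilon)L^*$. In particular $L(Y;\hat\vartheta)\ge L(Y;\vartheta_0)/2$.

Finally use Theorem III.4 with accuracy $\varepsilon^2/(2N|\mathcal S_0|)$. Let $F_{i,\vartheta}$ be the event $\|\hat u_i(\cdot\,;\vartheta)-u_i(\cdot\,;\vartheta)\|>\varepsilon$. A change of measure gives

$$
\mathbb P_{\vartheta_0}\big(F_{i,\vartheta},\ L(Y;\vartheta)\ge L(Y;\vartheta_0)/2\big)\le2\,\mathbb P_\vartheta(F_{i,\vartheta})\le\frac{\varepsilon}{N|\mathcal S_0|}.
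$$

A union bound over $i$ and $\vartheta$ completes the proof. ∎

### G. Proof of Theorem IV.1, part 2

We first form at least $N/4$ pairs of tests, with no tester used twice. Take a maximal matching of $G$, which can be computed beforehand in $O(\log N)$ expected rounds [21]. The two tests on each matched link form a pair. Every unmatched agent selects its test of one neighbor, who is necessarily matched. Selected tests with the same target are grouped into pairs. If the matching has $m_0$ links, at most $2m_0$ selected tests are left over. The number of pairs is thus at least $\max\{m_0,\,N/2-m_0\}\ge N/4$.

For each pair let $Z=1$ if the two outcomes agree, and $Z=-1$ otherwise. If both testers are healthy, then $Z=1$. Otherwise $Z$ is a fair sign, generated by a coin that no other pair uses. So these variables are independent with mean $(1-\gamma)^2$.

Let $\bar Z$ be their average, and put $\delta=N^{-1/5}$. Define $\hat\gamma$ by rounding $1-\sqrt{\max\{\bar Z,0\}}$ down to a multiple of $\delta$. We use Hoeffding's inequality and the bound $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. Except with probability $2\exp(-N^{1/5}/8)$, the estimate $\hat\gamma$ lies in a fixed set $\Gamma$ of at most four points within $2\delta$ of $\gamma$.

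Agent $i$ runs the algorithm of Theorem III.4 with $\hat\gamma$. Its window $H$ does not depend on $\hat\gamma$, since $\kappa=\cos(\pi/12)$ is fixed. Let $N_H\le\varepsilon^{-b}$ be the number of agents in $H$, where $b$ is an absolute constant. For $\gamma'\in\Gamma$, the laws of the states and scores in $H$ under $\gamma$ and $\gamma'$ are within $2\delta N_H$ of each other.

Let $\hat X_i$ be drawn from $\hat u_i(\cdot\,;\gamma')$, and let $\omega$ be the internal randomness. Under either parameter, the expected distance between $\hat u_i(\cdot\,;\gamma')$ and the corresponding posterior given $Y_H$ equals the distance between the laws of $(\hat X_i,Y_H,\omega)$ and $(X_i,Y_H,\omega)$. Under $\gamma'$ this is at most $\varepsilon/2$, by Appendix E. Under $\gamma$ it is therefore at most $\varepsilon/2+4\delta N_H$. Adding the bound of Lemma C.1 and summing over $\Gamma$,

$$
\mathbb E\|\hat u_i(\cdot\,;\hat\gamma)-u_i\|\le2e^{-N^{1/5}/8}+4\big(\varepsilon+4\delta\varepsilon^{-b}\big).
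$$

Take $\varepsilon=\min\{1/8,N^{-a}\}$ with $a=1/(5b+5)$. ∎

### H. Proof of Proposition IV.2

For the lower bound, reveal all states except $X_i$. Consider the event that all neighbors of $i$ are faulty and that $i$ accuses them all. Its joint probabilities with $X_i=0$ and $X_i=1$ are $(1-\gamma)\gamma^{d_i}$ and $\gamma(\gamma/2)^{d_i}$. On this event the remaining data say nothing about $X_i$. The Bayes error is at least the smaller of the two numbers, which is at least $\gamma(1-\gamma)(\gamma/2)^{d_i}$.

For the upper bound we use $\mathcal R_i\le\mathbb P(X_i\ne X'_i)$, and we bound the middle term of (4) by $\min\{w(x,y),w(\tilde x,y)\}$. Write $D=A\sqcup B$, where $A$ is healthy in $x$ and $B$ is healthy in $\tilde x$. Both weights can be positive only if $\partial D$ is faulty and all reports made by $D$ take prescribed values. With $\operatorname{vol}$ denoting the sum of degrees, we get

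$$
\mathcal R_i\le\sum_{D\ni i\text{ connected}}\ \sum_{A\sqcup B=D}\gamma^{|\partial D|}\,2^{-\max\{\operatorname{vol}A,\operatorname{vol}B\}}.
$$

Let $d_0$ be the minimum degree. The maximum is at least $d_i$ and at least $d_0|D|/2$, hence at least $(1-\eta)d_i+\eta d_0|D|/2$. Also $|\partial D|\ge d_i-|D|$. Therefore

$$
\mathcal R_i\le(\gamma/2)^{(1-\eta)d_i}\sum_{D}\big(2^{1-\eta d_0/2}/\gamma\big)^{|D|}\,(\gamma^\eta)^{|\partial D|}.
$$

By (E1) the sum is at most one as soon as $2^{1-\eta d_0/2}/\gamma+\gamma^\eta\le1$.

For $d\ge(1+\eta)d^*$, apply this bound with $\eta/4$ in place of $\eta$ and take a union bound over the agents. For $d\le(1-\eta)d^*$, choose at least $N/(d^2+1)$ agents with disjoint closed neighborhoods and reveal all other states. The resulting classification problems are independent. Each has error at least $\gamma(1-\gamma)N^{-1+\eta}$, so the probability of solving them all tends to zero. ∎

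### I. Proof of Theorem IV.3

For small $p\le1/2$, put

$$
\ell=\lceil2\log_2(4/p)\rceil,\qquad \Delta=\lceil2\ell/(\alpha p)\rceil,\qquad s=4e\Delta p^2 .
$$

Since $\ell s\to0$ as $p\to0$, we can fix $p$ so that $\ell s\le1$ and $s\le4\alpha^2$.

Take a bipartite graph of girth greater than $2r+2$ with *testers* of degree $\ell$ and $N_0$ *targets* of degree $\Delta$. Biregular graphs of arbitrarily large girth exist [22], and disjoint copies make $N_0$ as large as we wish. Direct all edges from testers to targets. Testers are healthy with probability $p$, and targets with probability $1/2$.

*Centralized error.* Given the target states, the testers report independently. A tester whose targets have states $x\in\{0,1\}^\ell$ reports according to $Q_x=p\,\delta_x+(1-p)\,\mathrm{Unif}$. For $x\ne x'$,

$$
\sum_y\sqrt{Q_x(y)Q_{x'}(y)}\le1-p+2\cdot2^{-\ell/2}\le1-p/2 .
$$

Two target configurations at Hamming distance at least $\alpha N_0$ differ on the targets of at least $\alpha N_0\Delta/\ell\ge2N_0/p$ testers. By the Bhattacharyya bound, the ML target configuration makes at least $\alpha N_0$ errors with probability at most $2^{N_0}e^{-N_0}$. For large $N_0$ the average error is at most $2\alpha$.

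*Local error.* The $r$-hop data lie on a tree. Encode target states and reports as signs. For a target $v$, let $b_v$ be the posterior mean of its sign given the subtree below it. We show by induction from the leaves that $\mathbb Eb_v^2\le s$.

Let $u$ be a tester that is a child of $v$. Let $v_j$ be the children of $u$, and $\sigma_j$ its reports on them. The likelihood ratio of "$u$ healthy" against "$u$ faulty", based on the subtree below $u$, is $\Lambda=\prod_j(1+\sigma_jb_{v_j})$. Write $\mathbb E_1$ for expectation given that $u$ is faulty. Then

$$
\mathbb E_1\Lambda^2=\prod_j\big(1+\mathbb Eb_{v_j}^2\big)\le e^{\ell s}\le e .
$$

The posterior probability $a_u=p\Lambda/(1-p+p\Lambda)$ that $u$ is healthy therefore satisfies

$$
\mathbb Ea_u^2=\mathbb E_1\frac{p^2\Lambda^2}{1-p+p\Lambda}\le2ep^2 .
$$

The subtree below $u$ is independent of $X_v$. Given this subtree, the report of $u$ on $v$ is the output of a binary symmetric channel with correlation $a_u$, and carries at most $a_u^2$ nats. The branches at $v$ are conditionally independent given $X_v$, so together they carry at most $2e\Delta p^2=s/2$ nats. Pinsker's inequality gives $\mathbb Eb_v^2\le s$.

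At the root, the error is $(1-\mathbb E|b_v|)/2\ge1/2-\alpha$. ∎
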